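# No False Clusters: Convex Graph Clustering Under Arbitrary Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinayak, Oymak and Hassibi gave conditions under which two nuclear norm programs recover the clusters of a partially observed graph. We ask what these programs can return when the conditions do not hold: can the solution contain a perfect all-ones block that is not a planted cluster? For the Stochastic Block Model with noisy observations, we show that with high probability every such block of at most $(1-\delta)n$ nodes equals a planted cluster, node for node. This holds simultaneously for all regularization parameters and all guesses of the total cluster size. It needs no lower bound on the cluster sizes or on the gap between the edge densities, and the rest of the solution may be fractional. The worst-case probability of a false block is $\exp(-\Theta(\sqrt{\log n}))$. In contrast, the standard semidefinite relaxation can be integral and wrong with probability bounded away from zero.

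## 1 Introduction

A typical guarantee for convex clustering says that a well-tuned program recovers clusters that are large and dense enough. A user who holds only the data can check neither hypothesis. Vinayak, Oymak and Hassibi [1] meet this difficulty directly. One of their programs needs the total size of the cluster region, and when it is unknown they suggest trying several values until the result is satisfactory.

Without ground truth, a result can only be judged by its shape, and the natural rule is to accept a set of nodes when it appears as a clean block. The failure theorem in [1] does not tell us whether this rule is safe. It shows that the planted matrix is not optimal, but not what takes its place. This paper shows that the rule is safe, however weak the signal is and however the parameters are chosen.

### 1.1 The Programs and Their Blocks

Let $A^{obs}$ be a partially observed adjacency matrix on $n$ nodes, and let $\lambda>0$. The programs of [1] are as follows.

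**Simple Convex Program:**
$$\min_{L,S}\ \|L\|_\star+\lambda\|S\|_1\quad\text{s.t.}\quad 0\le L_{ij}\le1,\quad L_{ij}+S_{ij}=A^{obs}_{ij}\text{ on observed entries}.\tag{1.1}$$

**Improved Convex Program:**
$$\min_{L,S}\ \|L\|_\star+\lambda\|S\|_1\quad\text{s.t.}\quad 0\le S_{ij}\le L_{ij}\le1,\quad L_{ij}=S_{ij}\text{ if }A^{obs}_{ij}=0,\quad \operatorname{sum}(L)\ge R.\tag{1.2}$$

In [1], $R$ is the sum of the squared cluster sizes. Here it is arbitrary. The *zero-filled* version of Program 1.2, which [1] recommends for sparse graphs, first sets the unobserved entries to $0$.

A nonempty set $T$ is a **block** of $L$ if $L=1$ on $T\times T$ and $L=0$ on $T\times T^c$ and $T^c\times T$. Nothing is required on $T^c\times T^c$. A block is **false** if it is not exactly one of the planted clusters.

### 1.2 Our Contributions

- We show that neither program returns false blocks, uniformly over $\lambda$ and $R$ and with no signal-to-noise condition (Section 2.2).
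- We determine the worst-case probability of a false block, up to the constant in the exponent (Sections 2.2 and 2.3).
- We show that the standard semidefinite relaxation does not have this property (Section 2.3).

### 1.3 Related Work

It is well known that an integral optimum of a relaxation solves the underlying combinatorial problem [2, 3]. This certifies optimality, but the best clustering of noisy data need not be the planted one. Sharp threshold results such as [4, 5, 6] concern the event that the planted matrix is optimal. Our concern is the event that some other clustering, or a piece of one, is returned.

The closest result is the converse theorem of Ailon, Chen and Xu [7]. For a weighted form of Program 1.1, with $K$ clusters and densities $p>q$, they prove that the output blocks are planted clusters under four conditions:

- the whole solution is integral;
- the weights correspond to a density threshold in the middle half of $[q,p]$;
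- the regularization is $O(1/\sqrt{n\log n})$;
- every block has size at least a constant times $\max\{K\log n/(p-q)^2,\ \sqrt{p(1-q)n\log n}/(p-q)\}$.

They also give a version for partial observations. Zurek and Chen [8] prove that a trace-penalized semidefinite program has a solution that is block diagonal along the planted clusters, whatever their sizes. They use a threshold between $q$ and $p$ and a penalty of order at least $\sqrt{pn\log n}$.

Both results tune the program using the model, with a penalty that exceeds the fluctuation of every node. Theorem 1 removes all four conditions of [7]. In particular it covers $1/\lambda\asymp\sqrt{rn}$, where $r$ is the observation rate. This is the scale of the thresholds in [1], and at this scale a constant fraction of the nodes can fluctuate by more than the penalty. Unlike [7, 8], we exclude nearly noiseless densities.

A margin at every node is not by itself evidence of structure, since pure noise has bisections with margin of order $\sqrt n$ [9]. Our proof therefore also uses global optimality. It holds out a few rows, in the spirit of leave-one-out analysis (see [8]), and uses the principle that a hypothesis from a short list cannot overfit [10].

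## 2 Partially Observed Graphs With Arbitrary Signal

### 2.1 Model

**Definition 2.1** (Partially observed Stochastic Block Model [1]). *Let $\mathcal C_1,\dots,\mathcal C_K\subseteq[n]$ be disjoint clusters of sizes $n_1,\dots,n_K$, with $K\ge0$. They need not cover $[n]$. A pair inside $\mathcal C_l$ is an edge with probability $p_l\ge q$, and any other pair is an edge with probability $q$. Each pair is observed with probability $r$. All these choices are independent.*

We take $A^{obs}_{ii}=1$ and write $p_{\max}=\max\{q,p_1,\dots,p_K\}$. All parameters may depend on $n$.

### 2.2 Results: Upper Bound

**Theorem 1** (No false clusters). *For every $\delta\in(0,1/2)$ there are constants $C_0,c_0,n_0>0$ such that the following holds for $n\ge n_0$. Suppose*
$$\delta\le q\le p_{\max}\le1-\delta,\qquad rn\ge C_0\log n .$$
*Then with probability at least $1-\exp(-c_0\sqrt{\log n})$, for all $\lambda>0$ and all $R$, no optimal solution of Program 1.1 or Program 1.2 has a false block with at most $(1-\delta)n$ nodes.*

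*The same conclusion holds for the zero-filled Program 1.2 if $\delta p_{\max}\le q\le p_{\max}\le1-\delta$ and $rqn\ge C_0\log n$.*

**Discussion:**

1. **Tuning can be skipped.** Run the programs for any number of parameter values, chosen after seeing the data if desired, and keep every block of at most $(1-\delta)n$ nodes. With high probability all the kept sets are planted clusters. If some run returns the planted matrix and $\max_l n_l\le(1-\delta)n$, they are exactly the planted clusters. Since the true $R$ is an integer in $[0,n^2]$, it need not be known.

2. **There is no signal condition.** The differences $p_l-q$ may be arbitrarily small, and $1/2$ need not lie between $q$ and $p_l$. For $K=0$, the theorem says that no tuning extracts such a block from noise.

3. **Some bound on the size and on the rate is needed.** The choice $R=n^2$ forces the block $[n]$. If $rn\le\frac12\log n$, then with high probability some node has no observed pair, and for $\lambda>1$ it is a block of an optimal solution of Program 1.1.

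4. The theorem concerns exact optimizers, and does not cover the rounded outputs used in the experiments of [1]. We have not tried to make its constants practical.

### 2.3 Results: Lower Bounds

**Theorem 2** (The rate is sharp). *Let $n$ be even and large, $r=1$, $K=1$, $n_1=n/2$ and $q=1/4$. There are $p_1=\frac12+o(1)$ and $\lambda$ such that, with probability at least $\exp(-C\sqrt{\log n})$, the unique optimal $L$ of Program 1.1 is $\mathbb 1_T\mathbb 1_T^\top$, where $T$ is $\mathcal C_1$ with one node removed. The same holds for Program 1.2 with suitable $\lambda$ and $R$.*

For comparison, consider the standard relaxation for two clusters [3, 4]:
$$\max_X\ \langle 2A-\mathbb 1\mathbb 1^\top,X\rangle\quad\text{s.t.}\quad X\succeq0,\quad X_{ii}=1.\tag{2.1}$$

**Theorem 3** (Integral and wrong). *Let $n$ be even and large, $r=1$, $K=2$ and $n_1=n_2=n/2$. There is $p=\frac12+o(1)$ such that, for $p_1=p_2=p$ and $q=1-p$, the following holds with probability at least an absolute constant $c>0$. The unique solution of Program 2.1 is $xx^\top$, where $x\in\{\pm1\}^n$ mislabels exactly one node.*

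**Discussion:** The intuition is that a block of Program 1.1 or 1.2 must separate members from nonmembers by an empty margin, at least a constant number of standard deviations wide. A misplaced node has to jump this margin while no other node lands in it. The most extreme nodes lie about $\sqrt{\log n}$ standard deviations out, so the jump costs a factor $\exp(-\Theta(\sqrt{\log n}))$ or more. Program 2.1 needs a margin that is narrower by a factor $\sqrt{\log n}$, and there the jump costs only a constant factor.

## 3 Proof of the Upper Bound

Throughout, $n$ is large. The constants $c,C$, and those hidden in $\gtrsim$ and $\asymp$, depend only on $\delta$. An event is *negligible* if its probability is at most $C\exp(-c\sqrt{\log n})$.

Encode the observations by a symmetric matrix $M$, and define a scale $\rho$, as follows.

| Program | edge | non-edge | unobserved | $\rho$ |
|---|---|---|---|---|
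| Simple | $1$ | $-1$ | $0$ | $r$ |
| Improved | $0$ | $-1$ | $0$ | $r$ |
| Improved, zero-filled | $1$ | $0$ | $0$ | $rp_{\max}$ |

Put $d=\rho n$, so that $C_0\log n\le d\le n$. For $i\ne j$,
$$\mathbb P(M_{ij}\ne0)\le\rho,\qquad \delta^2\rho\le\operatorname{Var}M_{ij}\le\rho .$$

Eliminate $S$ and put $\mu=1/\lambda$. Every optimal $L$ then maximizes
$$F(L)=\langle B,L\rangle-\mu\|L\|_\star\quad\text{over }[0,1]^{n\times n},\qquad B=M-t\mathbb 1\mathbb 1^\top,\tag{3.1}$$
for some real $t$. For Program 1.1, $t=0$. For Program 1.2, $t$ comes from the Lagrange multiplier of $\operatorname{sum}(L)\ge R$, which exists because all constraints are affine.

Unless a matrix is named, "a block" now means a block $T$ of a maximizer of (3.1) with $|T|\le(1-\delta)n$, taken together with its parameters $\mu,t$.

We write $M(P,Q)$ for the sum of $M$ over $P\times Q$. Off the diagonal, $M$ has mean $a_l$ inside $\mathcal C_l$ and mean $b$ elsewhere, where $0\le a_l-b\le2\rho$. Let
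$$\bar M=b\mathbb 1\mathbb 1^\top+\sum_l(a_l-b)\mathbb 1_{\mathcal C_l}\mathbb 1_{\mathcal C_l}^\top,\qquad E=M-\mathbb EM,\qquad m_i(x)=(\bar Mx)_i,\qquad e_i(x)=(Ex)_i .$$
We identify sets with their indicator vectors. Then $|M(i,D)-m_i(D)-e_i(D)|\le2$, and the error vanishes for $i\notin D$.

The theorem rests on three lemmas.

**Lemma 3.1.** *There is a constant $\kappa>0$ such that, outside a negligible event, every block has $\mu\ge40\kappa\sqrt d$ and $|T|\ge\kappa n/\sqrt d$.*

Put
$$h=\kappa\sqrt d,\qquad w=\frac h{2\rho}=\frac{\kappa n}{2\sqrt d}\ge\frac{\kappa\sqrt n}2,\qquad \ell=\lceil\log^2n\rceil .$$
For a block $T$, let $z=t|T|+\mu/2$ and $g_i=m_i(T)-z$. Call node $i$ **doubtful** if $i\in T$ and $g_i<2h$, or if $i\notin T$ and $g_i>-2h$.

**Lemma 3.2.** *Let $\beta\in(0,\delta)$ be the constant of Lemma 3.7 below. Outside a negligible event, every block has at most $\beta n$ doubtful nodes.*

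**Lemma 3.3.** *Outside a negligible event, every block satisfies $|T\triangle\mathcal C_l|\le C\log n$ for some $l$.*

Section 3.6 removes the last $C\log n$ errors.

### 3.1 The dual certificate

**Lemma 3.4.** *Let $B$ be any symmetric matrix indexed by $V\subseteq[n]$, let $\mu>0$, and define $F$ on $[0,1]^{V\times V}$ as in (3.1). There is a symmetric $Y$ with $\|Y\|\le\mu$, depending only on $B$ and $\mu$, with the following property. Put $\phi_i=\mu+\sum_j(B_{ij}-Y_{ij})_+$. If $L\in[0,1]^{V\times V}$ has a block $T$ and $F(L)\ge\max F-\Delta$, then*
$$\sum_{i\in T}|B(i,T)-\phi_i|\le\Delta+\sqrt{2\mu\Delta n}.\tag{3.2}$$
*If $\Delta=0$, then $Y\mathbb 1_T=\mu\mathbb 1_T$, $Y\le B$ on $T\times T$, and $Y\ge B$ on $T\times T^c$.*

*Proof.* By the minimax theorem, $\max F=\min_{\|Y\|\le\mu}\sum_{ij}(B_{ij}-Y_{ij})_+$. By convexity there is a symmetric minimizer $Y$. Hence
$$\Delta\ge\sum_{ij}\big[(B_{ij}-Y_{ij})_+-(B_{ij}-Y_{ij})L_{ij}\big]+\big(\mu\|L\|_\star-\langle Y,L\rangle\big).$$
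Every square bracket is nonnegative. Since $L$ is the direct sum of an all-ones matrix on $T$ and another matrix, the last term is at least
$$\mathbb 1_T^\top(\mu I-Y)\mathbb 1_T\ge\|(\mu I-Y)\mathbb 1_T\|^2/(2\mu).$$
For $i\in T$, the quantity $B(i,T)-\phi_i$ equals $(Y\mathbb 1_T)_i-\mu$ minus the sum of the brackets in row $i$. Cauchy–Schwarz gives (3.2). When $\Delta=0$, all these nonnegative terms vanish, which gives the rest. ∎

In particular, every block satisfies $B(i,T)\ge\mu$ for $i\in T$ and $B(i,T)\le0$ for $i\notin T$. Equivalently,
$$M(i,T)-z\ge\mu/2\quad(i\in T),\qquad M(i,T)-z\le-\mu/2\quad(i\notin T).\tag{3.3}$$
Also, for every partition $T=P\cup Q$,
$$B(P,Q)\ge Y(P,Q)=\mu|P|-\mathbb 1_P^\top Y\mathbb 1_P\ge0.\tag{3.4}$$

### 3.2 Proof of Lemma 3.1

Call an entry of $M$ *high* if it takes the largest of the three weights of its program, and *low* otherwise. Off the diagonal these have probabilities $\asymp\alpha_+$ and $\asymp\alpha_-$. Here $(\alpha_+,\alpha_-)=(1,\rho)$ for the Improved Program without zero-filling, and $(\rho,1)$ in the other two cases.

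For a set $T$ of size $\tau$, let $N_\pm$ count the high and low entries in $T\times T^c$, and let $f_\pm$ count those in $T\times T$. Given a constant $c_1>0$, put $c_2=c_1/e$. Outside a negligible event, the following hold for all $T$ with $1\le\tau\le(1-\delta)n$.

**(a)** $N_\pm\asymp\alpha_\pm\tau n$. The Chernoff bound $e^{-cd\tau}$ beats the $n^\tau$ choices of $T$ when $C_0$ is large.

**(b)** If $\tau\le c_2n/\sqrt d$, then $T$ contains fewer than $c_1\tau\sqrt d$ pairs $i<j$ with $M_{ij}\neq0$. To see this, put $x=e\tau\sqrt d/(2c_1n)\le1/2$. The union bound for size $\tau$ is
$$\big[(en/\tau)\,x^{c_1\sqrt d}\big]^\tau\le\big[C\sqrt d\,2^{-c_1\sqrt d}\big]^\tau .$$

**(c)** If $\tau\ge c_2n/\sqrt d$, then $f_-\gtrsim\alpha_-\tau^2$. The Chernoff bound is $e^{-c\rho\tau^2}\le e^{-c\tau\sqrt d}$, against $(C\sqrt d)^\tau$ choices.

Now let $T$ be a block. Each row of $Y$ has norm at most $\mu$, so $\sum_{T\times T^c}Y_{ij}^2\le\mu^2\tau$.

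For Program 1.1, $Y\ge1$ on the high entries of $T\times T^c$. Thus $\mu^2\tau\ge N_+$, and $\mu\gtrsim\sqrt d$. Moreover $f_+\ge B(T,T)\ge\mu\tau$, so (b) with $c_1$ small gives $\tau\ge c_2n/\sqrt d$.

For Program 1.2, $B$ takes two values, $u$ and $u-1$, and (3.3) forces $0<u\le1$. Hence
$$\mu\tau\le B(T,T)=u\tau^2-f_-\le uf_+ .\tag{3.5}$$
The entries of $Y$ on $T\times T^c$ sum to zero, and those in high positions are at least $u$. So those in low positions sum to at most $-uN_+$. This gives $\mu^2\tau\ge u^2N_++u^2N_+^2/N_-$, and by (a),
$$\mu\gtrsim u\sqrt{n\alpha_+/\alpha_-}.\tag{3.6}$$
By (3.5), $f_+/\tau\gtrsim\sqrt{n\alpha_+/\alpha_-}$. For small $c_1$ this again yields $\tau\ge c_2n/\sqrt d$: use $\tau\ge f_+/\tau$ in the case $(1,\rho)$, and (b) in the case $(\rho,1)$.

Finally, (3.5) and (c) give $u\ge f_-/\tau^2\gtrsim\alpha_-$. Then (3.6) gives $\mu\gtrsim\sqrt{n\alpha_+\alpha_-}=\sqrt d$. ∎

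From now on, blocks satisfy $\mu\ge40h$ and $|T|\ge2w$.

### 3.3 Crossing the margin

**Lemma 3.5.** *Let $W$ be a finite sum of independent centered variables bounded by $2$, with variance $v\le d$. For every $y\ge0$,*
$$\mathbb P(W\ge y+3h)\le C_1\,\mathbb P(|W-y|<h).$$
*For any real $y$ with $\mathbb P(W>y-h)\le n^{-1/3}$, the same holds with $C_1$ replaced by $C_1\exp\big(-c\sqrt{\log n}-c\min\{\sqrt d,d/v\}\big)$.*

*Proof.* Any sum $W'$ of independent variables bounded by $2$, with variance $v'$, satisfies
$$\mathbb P(|W'-\mathbb EW'|<h/2)\ge c\min\{1,h/\sqrt{v'}\}.\tag{3.7}$$
This follows from Chebyshev's inequality if $v'\le h^2/8$. Otherwise it follows from the Berry–Esseen theorem, since $h\to\infty$.

We may assume $\mathbb P(W\ge y+3h)>0$. Choose $\theta\ge0$ so that $W$ has mean $y$ under the law tilted by $e^{\theta W-\psi}$, where $\psi=\log\mathbb Ee^{\theta W}\ge0$. Each tilted summand has density at most $e^{2\theta}$, so the tilted variance is at most $e^{2\theta}v$. Applying (3.7) under the tilted law, and Markov's inequality under the original law, gives
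$$\mathbb P(|W-y|<h)\ge c\,e^{\psi-\theta y-\theta h-\theta},\qquad \mathbb P(W\ge y+3h)\le e^{\psi-\theta y-3\theta h}.\tag{3.8}$$
The ratio is at most $C_1e^{-\theta h}$, which proves the first claim.

Under the second hypothesis, (3.7) forces $y\ge h/2$. If $\theta\ge1$, then $\theta h\ge\kappa\sqrt d$, which suffices.

If $\theta<1$, integrating the tilted variance gives $y\le e^2\theta v$, so $\theta h\ge cd/v$. Also, (3.8) gives $n^{-1/3}\ge c\exp(-e^2\theta^2d-\theta h)$, so $\theta h\ge c\sqrt{\log n}$. ∎

We use the following case of Finner's inequality [11]. If $G_1,\dots,G_N$ are nonnegative functions of independent variables, and each variable affects at most two of them, then
$$\mathbb E\prod_iG_i^{1/2}\le\prod_i(\mathbb EG_i)^{1/2}.\tag{3.9}$$
This applies when $G_i$ depends only on row $i$ of $M$.

Given a set $D$ and numbers $\pi_i$, put $Z_i=\pi_i+e_i(D)$. Call $i$ *caught* if $|Z_i|<10h$. Call $i$ *astray* if $Z_i\ge10h$ and $\pi_i\le5h$, or if $Z_i\le-10h$ and $\pi_i\ge-5h$.

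**Lemma 3.6.** *There is a constant $\epsilon\in(0,1/6]$ with the following property. For fixed $D$, $\pi$, $\mathcal X\subseteq[n]$ and $k>0$, the probability that at most $\epsilon k$ nodes of $\mathcal X$ are caught and at least $k/2$ are astray is at most $e^{-\epsilon k}$.*

*Proof.* If $\pi_i\le5h$, Lemma 3.5 with $y=7h-\pi_i$ gives $\mathbb P(Z_i\ge10h)\le C_1\mathbb P(6h<Z_i<8h)$. Together with the symmetric bound, this gives $\mathbb P(i\text{ astray})\le C_1\mathbb P(i\text{ caught})$.

Choose $\epsilon$ with $(e^{6\epsilon}-1)C_1\le1/2$. Let $G_i$ equal $e^{6\epsilon}$ if $i$ is astray, $e^{-1}$ if it is caught, and $1$ otherwise. Then $\mathbb EG_i\le1$. On the event in question, $\prod_{i\in\mathcal X}G_i^{1/2}\ge e^{\epsilon k}$. Apply (3.9) and Markov's inequality. ∎

The link with blocks is the following consequence of (3.3).

> **(★)** If $|\pi_i-g_i|\le3h$ and $|e_i(T)-e_i(D)|\le3h$, then $i$ is not caught. If $i$ is also doubtful, it is astray.

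Indeed, $Z_i$ then differs from $M(i,T)-z$ by at most $6h+2\le10h$.

**Lemma 3.7.** *There is a constant $\beta\in(0,\delta)$ such that the following hold outside a negligible event.*

1. *If $x\in\{0,\pm1\}^n$ has at most $k\le\beta n$ nonzero entries, then at most $\epsilon k$ nodes have $|e_i(x)|\ge h$.*
2. *$\sum_i|e_i(D)|\le10n\sqrt d$ for every $D\subseteq[n]$.*

*Proof.* Let $x,y\in\{0,\pm1\}^n$ have at most $k$ and $s$ nonzero entries respectively. Then $y^\top Ex$ is a sum of independent centered terms bounded by $4$, with total variance at most $2\rho sk$. Bennett's inequality gives
$$\mathbb P(y^\top Ex\ge a)\le\exp\Big(-\frac a8\log\Big(1+\frac{2a}{\rho sk}\Big)\Big).$$
Part 2 follows by taking $s=k=n$ and a union bound over $4^n$ pairs.

For part 1 we may take $k$ to be a positive integer. A violation gives such a $y$ with $s=\lfloor\epsilon k\rfloor+1\le k$ and $a=hs$. There are at most $(2en/k)^{2k}$ pairs $(x,y)$.

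The function $\xi\mapsto\xi\log(1+\zeta/\xi)$ is increasing for $\zeta>0$, and $\sqrt d\ge\xi_0:=200/(\epsilon\kappa)$. So the exponent is at least
$$\frac{\epsilon\kappa k\sqrt d}8\log\Big(1+\frac{2\kappa n}{k\sqrt d}\Big)\ge25k\log\Big(1+\frac{2\kappa n}{k\xi_0}\Big)\ge12k\log\frac{2en}k ,$$
provided $\beta$ is small. Summing over $k$ gives at most $n^{-9}$. ∎

We also need to count mean vectors. Let $\mathcal P_s$ be the set of vectors $y_0\mathbb 1+\sum_{l\in J}y_l\mathbb 1_{\mathcal C_l}$ with $|J|\le s$ and integer coefficients in $[-3n,3n]$. Then $|\mathcal P_s|\le n^{3(s+1)}$.

Suppose that at most $s$ clusters contain $w$ or more nonzero entries of $x\in\{0,\pm1\}^n$. Since $2\rho w=h$, and $|z|\le n$ by (3.3),
$$\text{some }\pi\in\mathcal P_s\text{ satisfies }|\pi_i-(m_i(x)-z)|\le h+1\text{ for all }i.\tag{3.10}$$

### 3.4 Proof of Lemma 3.2

By (3.3), a doubtful node has $|e_i(T)|\ge\mu/2-2h-2\ge\mu/3$. Lemma 3.7 therefore settles the case $|T|\le\beta n$ and the case $\mu\ge30\sqrt d/\beta$. Call the remaining blocks *critical*.

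Put $\eta=d^{-0.4}$. Let $\mathcal G$ be the event that the conclusions of Lemmas 3.1 and 3.7 hold, that every row of $M$ has at most $2d$ nonzero entries, and that
$$\sum_{i\in D\cap D'}|M(i,D)-M(i,D')-y|>2nd^{0.28}\tag{3.11}$$
for all real $y$ and all $D,D'$ with $|D\cap D'|\ge\beta^2n/8$ and $|D\triangle D'|\ge\eta n$.

The complement of $\mathcal G$ is negligible. The row condition is a Chernoff bound. For (3.11), note that the integers $M(i,D)-M(i,D')$, $i\in D\cap D'$, are independent, with variance at least $\delta^2d^{0.6}$. If (3.11) fails, then at least $\beta^2n/16$ of them lie within $64d^{0.28}/\beta^2$ of one integer in $[-n,n]$. By Berry–Esseen and a union bound, this has probability at most
$$8^n(2n+1)(Cd^{-0.02})^{\beta^2n/16}\le e^{-n}.$$

#### 3.4.1 Holding out a few nodes

Make each cluster with at least $w$ nodes a *group*, and put all remaining nodes in one more group. Within a group, $g_i$ varies by at most $h$.

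Suppose a block has more than $\beta n$ doubtful nodes. Since $w=o(n)$, some group $\mathcal X$ with $|\mathcal X|\ge w$ has at least $\beta|\mathcal X|/2$ of them. A uniformly random $\ell$-subset of $\mathcal X$ then contains at least $k:=\beta\ell/4$ doubtful nodes with probability at least $1/2$.

There are $O(\sqrt n)$ groups. It therefore suffices to prove, for each fixed $\ell$-subset $I$ of a group, that
$$\mathbb P(\mathcal G\text{ holds and some critical block has at least }k\text{ doubtful nodes in }I)\le n^{-2}.\tag{3.12}$$

Let $\mathcal H$ be the event that every row has at most $h$ nonzero entries in the columns $I$. If $h\ge\ell$, it always holds. Otherwise $\rho\ell\le n^{-1/2}$, and it fails with probability at most $n(\rho\ell)^{h-1}\le n^{-3}$. Since $\rho\ell\le h$, on $\mathcal H$ we have
$$|M(i,T\cap I)|\le h,\qquad|e_i(T\cap I)|\le2h\qquad\text{for all }i\text{ and }T.\tag{3.13}$$

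Let $V=[n]\setminus I$. Using only the principal submatrix $M[V]$, we build a short list which, on $\mathcal G\cap\mathcal H$, contains $T'=T\setminus I$ for every critical block $T$.

#### 3.4.2 Approximate candidates

For a critical block, (3.3) and the row condition give $|t|\le2d/(\beta n)$. So each row of $B$ has $\ell_1$-norm at most $Cd$.

Restricting $L$ to $V$ does not increase its nuclear norm, and any matrix on $V$ can be padded with zeros. Hence $L[V]$ is within $\Delta=C\ell d$ of optimal for the problem (3.1) on $V$. This remains true after rounding $\mu$ and $t$ to multiples of $n^{-2}$, which changes $F$ by at most $2$. There are at most $n^5$ rounded pairs.

For each rounded pair, take $\phi$ from Lemma 3.4 applied to $B[V]$, and define
$$\mathcal F=\Big\{D\subseteq V:\ |D|\ge\beta n/2,\ \ \sum_{i\in D}\big|M(i,D)-t|D|-\phi_i\big|\le nd^{0.28}\Big\}.$$
The right side of (3.2) is $O(\ell d+d^{3/4}\sqrt{\ell n})=o(nd^{0.28})$, because $d\le n$. So $T'$ lies in one of these families.

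In each family, choose a maximal subfamily whose pairwise symmetric differences have size at least $\eta n$. Call its members *centers*. On $\mathcal G$, two centers of one family share fewer than $\beta^2n/8$ nodes, since otherwise they violate (3.11) with $y=t(|D|-|D'|)$.

If a family has $N$ centers of total size $\sigma\ge N\beta n/2$, then Cauchy–Schwarz gives
$$\sigma^2\le n(\sigma+N^2\beta^2n/8)\le n\sigma+\sigma^2/2 .$$
Thus $N\le4/\beta$. On $\mathcal G$ there are therefore at most $n^6$ centers in all, and $|T'\triangle D_0|\le\eta n$ for one of them, $D_0$. If there are more than $n^6$ centers, we discard them all.

#### 3.4.3 Exact candidates

Let $s_0=\lfloor\eta n/w\rfloor\le Cd^{0.1}$. For a center $D_0$ and $\pi\in\mathcal P_{s_0}$, say that $D\subseteq V$ *fits* $(D_0,\pi)$ if $|D\triangle D_0|\le\eta n$ and
$$M(i,D_0)+\pi_i+e_i(D)-e_i(D_0)\quad\text{is}\ \ge h\text{ for }i\in D\quad\text{and}\ \le-h\text{ for }i\in V\setminus D .$$
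This condition depends only on $M[V]$. On $\mathcal G\cap\mathcal H$, the set $T'$ fits some pair. This follows from (3.3), (3.13), and (3.10) with $x=\mathbb 1_{T'}-\mathbb 1_{D_0}$.

On $\mathcal G$, at most one set fits a given pair. If $D\ne D'$ both did, every node of $D\triangle D'$ would have $|e_i(D)-e_i(D')|\ge2h$. As $|D\triangle D'|\le2\eta n\le\beta n$, this would contradict Lemma 3.7.

For each $(D_0,\pi)$, select one fitting set $D$ if there is any. This produces a list of at most $\exp(Cd^{0.1}\log n)$ pairs $(D_0,D)$, determined by $M[V]$. On $\mathcal G\cap\mathcal H$, every critical block has a pair $(D_0,T')$ in the list.

#### 3.4.4 Revealing the held-out rows

Condition on $M[V]$. For a listed pair, the variables $e_i(D)-e_i(D_0)$, $i\in I$, are independent and centered, with variance at most $d^{0.6}$. By Bernstein's inequality, each exceeds $h$ in absolute value with probability at most $\exp(-cd^{0.4})$. The probability that more than $\epsilon k$ of them do so, for some listed pair, is at most
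$$\exp(Cd^{0.1}\log n)\,2^\ell\exp(-c\epsilon kd^{0.4})\le n^{-3}.$$

Outside this event, consider a block as in (3.12), and suppose $\mathcal H$ holds. By (3.13), all but $\epsilon k$ nodes of $I$ satisfy $|e_i(T)-e_i(D_0)|\le3h$. Since $I$ lies in one group, some integer $y\in[-3n,3n]$ has $|y-g_i|\le h+1$ for all $i\in I$.

By (★), the event of Lemma 3.6 then occurs with $D=D_0$, $\mathcal X=I$ and $\pi\equiv y$. The variables $e_i(D)$, for $i\in I$ and fixed $D\subseteq V$, are independent of $M[V]$. A union bound over $D_0$ and $y$ therefore gives probability at most $7n^7e^{-\epsilon k}\le n^{-3}$. This proves (3.12). ∎

**Summary so far:** Every block has a wide margin, and agrees with the expected graph on all but $\beta n$ nodes. Lemma 3.7 now lets this error bound improve itself.

### 3.5 Proof of Lemma 3.3

Let $T$ have $k\le\beta n$ doubtful nodes. Call a cluster *active* if it contains at least $w$ nodes of $T$. Let $s\le C\sqrt n$ be the number of active clusters.

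Since $\beta<\delta$, some $j\notin T$ is not doubtful, so $b|T|-z\le g_j\le-2h$. Hence $g_i<0$ for every node outside the active clusters. It follows that
$$U=\{i:g_i\ge2h\}$$
is a union of active clusters. Every node of $T\triangle U$ is doubtful.

By Lemma 3.7, all but $\epsilon k$ nodes have $|e_i(T)-e_i(U)|<h$. Take $\pi\in\mathcal P_s$ from (3.10) with $x=\mathbb 1_T$. If $k\ge1$, then by (★) the event of Lemma 3.6 occurs with $D=U$ and $\mathcal X=[n]$.

There are at most $n^{5(s+1)}$ pairs $(U,\pi)$. A union bound over these pairs, over $s$ and over $k$ shows that, outside a negligible event, every block has
$$|T\triangle U|\le k\le10\epsilon^{-1}(s+1)\log n.\tag{3.14}$$
If $s\le1$, then $U\ne\emptyset$ because $|T|\ge2w$. So $U$ is a single cluster, as required.

It remains to exclude $s\ge2$. Let $U_1$ be the union of $\lfloor s/2\rfloor$ active clusters, and put $P=T\cap U_1$ and $Q=T\setminus U_1$. Both sets have at least $sw/3$ nodes, and every entry of $M$ on $P\times Q$ has mean $b$.

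The pair $(P,Q)$ is determined by $U$, $U_1$ and $T\triangle U$. By (3.14), it lies in a deterministic family of at most $\exp(Cs\log^2n)$ pairs with the two properties just stated. For each such pair, $\rho|T|\ge1$, and Bernstein's inequality gives
$$\mathbb P\Big(\frac{M(P,Q)}{|P||Q|}>b+\sqrt{\rho/|T|}\Big)\le\exp\Big(-\frac{|P||Q|}{4|T|}\Big)\le e^{-sw/24}.$$
As $w\gtrsim\sqrt n$, a union bound excludes this for all $s$ and all pairs. Now (3.4) gives $t\le b+\sqrt{\rho/|T|}$. Since $M(j,T)\le t|T|$ and $m_j(T)\ge b|T|$ for $j\notin T$, we obtain
$$e_j(T)\le\sqrt{\rho|T|}\qquad\text{for all }j\notin T .$$
For fixed $T$, these are at least $\delta n$ independent events. Each has probability at most $1-c$ by Berry–Esseen, because $\operatorname{Var}e_j(T)\ge\delta^2\rho|T|\to\infty$. The resulting bound $e^{-cn}$ beats the $\exp(C\sqrt n\log^2n)$ choices of $T$. ∎

### 3.6 The Final Step

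By Lemmas 3.1 and 3.3, only clusters with $w\le n_l\le n-w$ can be close to a block. Fix such a cluster, and let $\mathcal X$ be either $\mathcal C_l$ or its complement. For $i\in\mathcal X$, put $W_i=-e_i(\mathcal C_l)$ in the first case and $W_i=e_i(\mathcal C_l)$ in the second. These variables are identically distributed, with variance at most $\rho n_l$.

Let $y_0$ be the largest number with $|\mathcal X|\,\mathbb P(W_i\ge y_0)\ge\ell$. Then $\mathbb P(W_i>y_0)<\ell/|\mathcal X|\le n^{-1/3}$. Apply Lemma 3.5 with $y=y_0+h$, noting that $n/n_l\le C\sqrt d$. This gives
$$\mathbb P\Big(\max_{i\in\mathcal X}W_i\ge y_0+4h\Big)\le C\ell\exp\big(-c\sqrt{\log n}-cn/n_l\big).$$

Let $N$ count the $i\in\mathcal X$ with $W_i\ge y_0$. By (3.9), $\mathbb Ee^{-N/2}\le e^{-(1-1/e)\ell/2}$, so $\mathbb P(N\le\ell/2)\le e^{-\ell/16}$.

We have $\sum_le^{-cn/n_l}\le\sum_ln_l/(cn)\le1/c$. Hence, outside a negligible event, for all these $l$ and $\mathcal X$,
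$$\text{more than }\ell/2\text{ nodes }j\in\mathcal X\text{ have }W_j>\max_{i\in\mathcal X}W_i-4h.\tag{3.15}$$

Suppose now that a block has $1\le k:=|T\triangle\mathcal C_l|\le C\log n$. By Lemma 3.7, all but $\epsilon k$ nodes satisfy $|e_i(T)-e_i(\mathcal C_l)|<h$. Pick such a node $i$ in $T\triangle\mathcal C_l$, and let $\mathcal X$ be the side that contains it. Since $\ell/2>2k$, (3.15) supplies another such node $j\in\mathcal X\setminus(T\triangle\mathcal C_l)$ with $W_i-W_j<4h$.

If $\mathcal X=\mathcal C_l$, then $j\in T$ and $i\notin T$. Otherwise $i\in T$ and $j\notin T$. In both cases $|m_i(T)-m_j(T)|\le2\rho k\le h$, and (3.3) gives
$$40h\le\mu\le(W_i-W_j)+2h+h+4<8h .$$
This is a contradiction. So $T=\mathcal C_l$, and Theorem 1 follows. ∎

## 4 Proof of the Lower Bounds

Constants in this section are absolute. We use a standard norm bound [12, Corollary 4.4.8]. A symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$ has norm at most $C(\sqrt N+y)$ with probability at least $1-4e^{-y^2}$.

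Let $M=2A-\mathbb 1\mathbb 1^\top$. For a constant $C_2$, both $\|E\|$ and $\|M-\bar M\|$ are then at most $C_2\sqrt n$, with probability at least $1-e^{-n}$.

**Lemma 4.1.** *Let $Z$ be a sum of $N\in[n/3,n]$ independent signs, each equal to $+1$ with probability $p$, and let $0\le a=O(\sqrt n)$. Choose $p$ so that $\mathbb P(Z\le a)=1/(10n)$. Then*
$$(2p-1)N\sim\sqrt{2N\log n},\qquad\mathbb P(Z\le-a)\ge\frac cn\exp\Big(-Ca\sqrt{\tfrac{\log n}n}\Big).$$

*Proof.* Such a $p>1/2$ exists by continuity, and $p\to1/2$ by Hoeffding's inequality. Let $\sigma^2=\operatorname{Var}Z\sim N$, and let $\Phi$ be the normal distribution function.

Cramér's theorem for bounded summands [13] gives $\mathbb P(Z\le\mathbb EZ-x\sigma)\sim\Phi(-x)$, uniformly for $0\le x\le\log n$. Hence $x=(\mathbb EZ-a)/\sigma\sim\sqrt{2\log n}$. For $y=2a/\sigma=O(1)$, we have $\Phi(-x-y)/\Phi(-x)\sim e^{-xy-y^2/2}$. ∎

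### 4.1 Proof of Theorem 2

Let $\mu=1/\lambda=2C_2\sqrt n$ and $\tau=n/2-1$. Take $p_1$ from Lemma 4.1 with $N=\tau-1$ and $a=\mu$. Fix $v\in\mathcal C_1$, and put $T=\mathcal C_1\setminus\{v\}$ and $s_i=M(i,T)$.

Let $\mathcal E_v$ be the event that $s_i>\mu$ on $T$, that $s_j<0$ on $T^c$, and that $\|M-\bar M\|\le C_2\sqrt n$. The conditions on the $s_i$ with $i\ne v$ hold together with probability at least $1/2$, and they are independent of $s_v$. Lemma 4.1 therefore gives $\mathbb P(\mathcal E_v)\ge n^{-1}\exp(-C\sqrt{\log n})$.

On $\mathcal E_v$, let $\xi_i=s_i-\mu$ on $T$ and $\xi_i=0$ elsewhere. Define a symmetric matrix $Y$ by
$$Y_{ij}=\begin{cases}M_{ij}-\xi_i\xi_j/\operatorname{sum}(\xi),&i,j\in T,\\ M_{ij}-s_j/\tau,&i\in T,\ j\notin T,\\ M_{ij}+1/2,&i,j\notin T.\end{cases}$$
Then $Y\mathbb 1_T=\mu\mathbb 1_T$. The matrix $M-Y$ is positive on $T\times T$ and negative elsewhere.

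Let $\Pi$ be the projection orthogonal to $\mathbb 1_T$. The map $X\mapsto\Pi X\Pi$ annihilates matrices of the form $\mathbb 1_Ty^\top+y\mathbb 1_T^\top$. Also, $\bar M=-1/2$ on $T^c\times T^c$, except at $(v,v)$. Thus
$$\|\Pi Y\Pi\|\le C_2\sqrt n+\|\Pi\xi\|^2/\operatorname{sum}(\xi)+2 .$$
Here $\|\Pi\xi\|^2\le C_2^2n\tau$, and
$$\operatorname{sum}(\xi)\ge\tau\big((2p_1-1)\tau-3C_2\sqrt n\big)\ge c\tau\sqrt{n\log n}.$$
So $\|\Pi Y\Pi\|<\mu$, and $\|Y\|=\mu$. With $t=0$, every $L\in[0,1]^{n\times n}$ satisfies
$$F(L)\le\langle M-Y,L\rangle\le\langle M-Y,\mathbb 1_T\mathbb 1_T^\top\rangle=F(\mathbb 1_T\mathbb 1_T^\top),$$
with equality only at $L=\mathbb 1_T\mathbb 1_T^\top$. By this uniqueness the $n/2$ events $\mathcal E_v$ are disjoint. Summing their probabilities proves the claim for Program 1.1.

Program 1.2 with $\lambda=2/\mu$ and $R=\tau^2$ maximizes $F(L)-\operatorname{sum}(L)$ subject to $\operatorname{sum}(L)\ge\tau^2$. It therefore has the same unique solution. ∎

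### 4.2 Proof of Theorem 3

Conjugate $M$ by the planted signs and delete its diagonal. Its off-diagonal entries become independent signs of mean $2p-1$, and the planted vector becomes $\mathbb 1$. Take $p$ from Lemma 4.1 with $N=n-2$ and $a=6C_2^2\sqrt{n/\log n}$. Put $\nu=(2p-1)N\sim\sqrt{2n\log n}$.

Fix $v$, and let $x$ be $\mathbb 1$ with coordinate $v$ negated. Put $s_i=x_i(Mx)_i$. For $i\ne v$, $s_i$ is within $1$ of $Z_i=\sum_{j\ne i,v}M_{ij}$.

With probability at least $1/2$, all the $Z_i$ exceed $a$, and at most $n^{0.8}$ of them are below $\nu/2+1$. The second assertion follows from Markov's inequality, since Hoeffding's inequality bounds the expected number by $n^{3/4+o(1)}$. Independently, $s_v\ge a-1$ with probability at least $c/n$, by Lemma 4.1.

Except with probability $o(1/n)$, we also have $\|E\|\le C_2\sqrt n$, and $\|E[H]\|\le n^{0.45}$ for all sets $H$ with $|H|\le n^{0.8}+1$. The latter follows from the norm bound and a union bound. So all these events hold together with probability at least $c/n$.

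On their intersection, let $\Lambda=\operatorname{diag}(s)-M$, so that $\Lambda x=0$, and let $H=\{i:s_i<\nu/2\}$. A unit vector $y\perp x$ has $(\mathbb 1^\top y)^2\le4$. Hence
$$y^\top\Lambda y\ge y^\top(\operatorname{diag}(s)-E)y-4\ge\frac a2\|y_H\|^2+\frac\nu3\|y_{H^c}\|^2-2C_2\sqrt n\,\|y_H\|\|y_{H^c}\|>0,$$
because $a\nu/6>C_2^2n$.

Every feasible $X$ has $\langle M,X\rangle=\sum_is_i-\langle\Lambda,X\rangle$. So $xx^\top$ is the unique optimum; this is the usual certificate of [4]. The events for the $n$ choices of $v$ are disjoint, and their probabilities sum to at least $c$. ∎
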